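\documentclass[english]{article}
\usepackage{geometry}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{aspt}{Assumption}
\newcommand{\JS}{J_{\mathrm{S^3P}}}
\newcommand{\JM}{J_{\mathrm{MCMP}}}
\newcommand{\D}{\mathcal D}
\allowdisplaybreaks

\title{Stochastic Shortest Path Problem with Slips:\\
A Golden Ratio Threshold for Nearly Safest Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A policy that minimizes the probability of failure can be exponentially slow.
We ask whether a slightly larger failure probability always allows a fast policy.
We answer this question for navigation on a graph with dead-ends, where a command is executed with probability $\beta$ and a random slip occurs otherwise.
The answer changes at $\beta_0=(\sqrt5-1)/2$.
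For $\beta>\beta_0$, a relative slack $\delta$ in the failure probability allows an expected time $O(n^{1/\alpha}\delta^{1-1/\alpha})$ on every graph with $n$ states.
We determine the supremum of the possible exponents $\alpha$ exactly.
The same exponent is the rate of convergence of the discounted approximation to the failure constraint.
For $\beta<\beta_0$, there are simple graphs with uniform slips on which the goal can be reached with probability $0.99$, but reaching it with probability $0.02$ takes time $\exp(n^{\Omega(1)})$.
For motion planning on a grid, we prove a polynomial bound for every $\beta>0$ and every arrangement of obstacles.
\end{abstract}

\section{Introduction\label{sec1}}
In a stochastic shortest path problem (SSP), a Markov decision process (MDP) is driven to a terminal state at the least expected cost (\cite{BT1991}).
When dead-ends cannot be avoided, some episodes fail under every policy.
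The criteria iSSPUDE (\cite{Kolobov2012}), S$^3$P (\cite{TK2012}) and MCMP (\cite{Trevizan2017}) minimize the failure probability first and the cost second.
\cite{Freire2019} trade these two quantities through a utility function.
\cite{Otsubo2024} minimizes the S$^3$P or MCMP cost over all policies that fail with probability at most $\epsilon$, and \cite{Roche2026} also study this problem for the conditional cost.
\cite{Otsubo2024} replaces the constraint by a discounted one, and shows that the error tends to 0 as the discount factor $\gamma$ tends to 1.
In the robot experiment of that paper, $\epsilon=0.05$ and $\gamma=0.999$ shorten the mean travel time from about 19 steps to about 16.

This raises a question.
\emph{If $\epsilon$ is slightly above the least failure probability, must there be a fast feasible policy, and how close to 1 must $\gamma$ be to admit it?}
For general MDPs the answer is negative.
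A chain that returns to its start with probability $1/2$ at each of $n$ stages needs about $2^n$ steps.
Accordingly, general bounds on the time to the goal are exponential (see, e.g., \cite{Akshay2026}).
The known bounds on the discount factor (\cite{GCP2023}, \cite{Allamigeon2026}) and on the dead-end penalty (\cite{Tasse2023}) concern exact optimality, and they are also exponential in the worst case.

Navigation differs from this chain, because a robot that slips can command a move back.
We study the basic model with this property, in which a command is executed with probability $\beta$ and is otherwise replaced by a random move.
With uniform slips on a simple graph, it is the biased random walk of \cite{Azar1996}.
\cite{HSS2022} bounded its hitting and cover times when no vertex is fatal.
Such bounds do not apply here, since a fast strategy may run into a dead-end.
\cite{MU2019} found a threshold for unreliable moves in a different problem, the search of an infinite grid.
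We know of no earlier polynomial bound on the time of a nearly safest policy in this model, even on the square grid.

We show that a bound polynomial in the number of states and in the inverse slack holds for all graphs if and only if $\beta>(\sqrt5-1)/2$.
In other words, the odds $\beta/(1-\beta)$ must exceed the golden ratio.
We also find the best exponent of the slack, and we show that grids have no such threshold.

Section~\ref{sec2} defines the problem.
Section~\ref{sec3} states the results for general graphs, and Section~\ref{sec4} treats motion planning on a grid.
Section~\ref{sec5} concludes.
The proofs are given in Appendixes~\ref{secA}, \ref{secB} and \ref{secC}.

\section{Constrained SSP Problem with Slips\label{sec2}}
\subsection{Model\label{sec2-1}}
We fix $\beta\in(0,1)$ and write
\begin{align*}
\rho=1-\beta,\qquad \lambda=\beta/\rho,\qquad \beta_0=(\sqrt5-1)/2 .
\end{align*}
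The finite state set $\mathcal X$ consists of terminal states, dead-ends and $n$ live states.
Terminal states and dead-ends are absorbing.
A live state $x$ has a nonempty set $\mathcal C(x)\subset\mathcal X$ of targets and a slip distribution $N(\cdot|x)$ on $\mathcal X$.
An action commands a target $u\in\mathcal C(x)$, and the next state is $z$ with probability
\begin{align*}
p(z|x,u)=\beta\,\mathbf 1\{z=u\}+\rho\,N(z|x).
\end{align*}
From each live state, some policy reaches a terminal state with positive probability.
Assumption~\ref{a1} says that a slip can be imitated and undone by commands.
\begin{aspt}\label{a1}
Let $x$ be live, $z\ne x$ and $N(z|x)>0$.
Then $z\in\mathcal C(x)$.
If $z$ is live, then also $x\in\mathcal C(z)$.
\end{aspt}
We call such an MDP a \emph{$\beta$-model}.
Assumption~\ref{a1} holds whenever the targets are the neighbors in an undirected graph, and each slip follows an edge or stays in place.
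The degrees and the slip distributions are arbitrary.

\subsection{Policy and Objective Functions\label{sec2-2}}
A policy $\pi$ may be randomized and may depend on the history.
Let $T$ be the first time $t$ at which the state $x_t$ is not live, and let $S$ be the event that a terminal state is reached.
A stationary policy is proper if $T$ has finite mean from every state.
For a live initial state $x$, we put
\begin{align*}
\epsilon(x;\pi)=1-\Pr(S\,|\,x_0=x,\pi),\qquad \epsilon_*(x)=\min_\pi\epsilon(x;\pi).
\end{align*}
Every step costs 1.
For other bounded non-negative costs, our upper bounds are multiplied by the largest one stage cost.
The objective $\JS(x;\pi)$ is the conditional expectation $E_x^\pi\{T\,|\,S\}$.
The objective $\JM(x;\pi)$ is the expected number of steps until the task has succeeded or can no longer succeed under $\pi$.
Hence,
\begin{align}
E_x^\pi\{T\mathbf 1_S\}\le\JM(x;\pi)\le E_x^\pi\{T\},\qquad
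E_x^\pi\{T\mathbf 1_S\}\le\JS(x;\pi)\le\frac{E_x^\pi\{T\}}{1-\epsilon(x;\pi)}.\label{sandwich}
\end{align}

\subsection{Constraint\label{sec2-3}}
Following \cite{Otsubo2024}, the feasible set is $\Pi_{x,\epsilon}=\{\pi\,|\,\epsilon(x;\pi)\le\epsilon\}$.
Its discounted approximation is $\hat\Pi^\gamma_{x,\epsilon}=\{\pi\,|\,L_d^\gamma(x;\pi)\le\epsilon\}$, where
\begin{align*}
L_d^\gamma(x;\pi)=(1-\gamma)\sum_{t=0}^\infty\gamma^t\Pr(x_t\text{ is not terminal}\,|\,x_0=x,\pi)=1-E_x^\pi\{\gamma^T\mathbf 1_S\}.
\end{align*}
We put $L_*^\gamma(x)=\min_\pi L_d^\gamma(x;\pi)$.
From $0\le 1-\gamma^T\le(1-\gamma)T$,
\begin{align}
\epsilon(x;\pi)\le L_d^\gamma(x;\pi)\le\epsilon(x;\pi)+(1-\gamma)E_x^\pi\{T\mathbf 1_S\}.\label{Lbound}
\end{align}

\section{Cost of Nearly Safest Policies\label{sec3}}
\subsection{Attainable Exponents\label{sec3-1}}
We say that $\alpha\in(0,1)$ is \emph{attainable} for a class of models, with constant $C\ge1$, if the following statements hold for every model in the class and every live state $x$.
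\begin{itemize}
\item[(A)] For every $\gamma\in(0,1)$,
\begin{align*}
L_*^\gamma(x)^\alpha\le\epsilon_*(x)^\alpha+Cn(1-\gamma)^\alpha .
\end{align*}
\item[(B)] Let $\epsilon_*(x)<\epsilon<1$ and $\delta=1-\epsilon_*(x)/\epsilon$.
There is a deterministic stationary policy $\pi\in\Pi_{x,\epsilon}$ with
\begin{align*}
E_x^\pi\{T\}\le (Cn)^{1/\alpha}(\alpha\delta)^{1-1/\alpha}.
\end{align*}
This policy belongs to $\hat\Pi^\gamma_{x,\epsilon}$ whenever $1-\gamma\le\epsilon\,(\alpha\delta/(Cn))^{1/\alpha}$.
\end{itemize}
Statement (A) implies $L_*^\gamma(x)-\epsilon_*(x)\le Cn(1-\gamma)^\alpha/\alpha$.
By (\ref{sandwich}), statement (B) bounds both objective functions.
The slack $\delta$ is relative, so the time bound does not deteriorate when $\epsilon$ is exponentially small.

\subsection{Critical Exponent\label{sec3-2}}
For $\beta>1/2$ and $s\in[0,1]$, we define
\begin{align}
e_s(t)=1-st-(1-t)^s,\qquad
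Q(s)=\lambda s-1-\beta\sum_{k=1}^\infty\rho^{-k}e_s(\lambda^{-k}).\label{Qdef}
\end{align}
The binomial series gives
\begin{align}
\tfrac12s(1-s)t^2\le e_s(t)\le(1-s)t^2\qquad(0\le t<1).\label{ebound}
\end{align}
Hence, for $0<s<1$, the series in (\ref{Qdef}) converges if and only if $\rho\lambda^2>1$, that is, $\beta>\beta_0$.
In that case $Q$ is continuous and convex, $Q(0)=-1$ and $Q(1)=\lambda-1>0$.
Therefore, $Q$ has a unique zero $s^*\in(0,1)$, and it is negative below $s^*$ and positive above $s^*$.
We define
\begin{align*}
\alpha^*(\beta)=1-s^*\quad(\beta>\beta_0),\qquad \alpha^*(\beta_0)=0 .
\end{align*}
For $\beta>\beta_0$, (\ref{ebound}) gives $Q(\rho/\beta)<0\le Q(\rho/\beta^2)$, so
\begin{align*}
0<1-\frac{1-\beta}{\beta^2}\le\alpha^*(\beta)<1-\frac{1-\beta}{\beta}.
\end{align*}
For example, $\alpha^*(0.8)\approx0.74$ and $\alpha^*(0.9)\approx0.89$.

\subsection{Upper Bound\label{sec3-3}}
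Theorem~\ref{t1} shows that a small slack always allows a fast policy above the threshold.
Its constant does not depend on the graph or on the slip distributions.
\begin{thm}\label{t1}
Let $\beta>\beta_0$ and $0<\alpha<\alpha^*(\beta)$.
Then $\alpha$ is attainable for the class of all $\beta$-models, with $C=1/(\rho\,Q(1-\alpha))$.
\end{thm}
The policy in (B) is obtained from one ordinary SSP, in which entering a dead-end has the penalty $\epsilon^{-1}(Cn/(\alpha\delta))^{1/\alpha}$.

\subsection{Lower Bounds\label{sec3-4}}
Theorem~\ref{t2} shows that $\alpha^*(\beta)$ cannot be improved.
\begin{thm}\label{t2}
Let $\beta\ge\beta_0$ and $\alpha^*(\beta)<\alpha<1$.
There are $c>0$ and a sequence of $\beta$-models with $n\to\infty$, each with a live state $x$ and a number $\theta=e^{-\Theta(n)}$, such that
\begin{align}
L_*^{1-\theta}(x)-\epsilon_*(x)\ge2c\,\theta^\alpha.\label{t2eq}
\end{align}
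Every policy with $\epsilon(x;\pi)\le\epsilon_*(x)+c\,\theta^\alpha$ satisfies $\JS(x;\pi)\ge c\,\theta^{\alpha-1}$ and $\JM(x;\pi)\ge c\,\theta^{\alpha-1}$.
\end{thm}
Thus no exponent above $\alpha^*(\beta)$ is attainable, even if $n$ is replaced by $e^{o(n)}$ in (A) or (B).
In these models every safest policy is exponentially slow, so the slack in Theorem~\ref{t1} is necessary.

Theorem~\ref{t3} shows that below the threshold even a large slack does not help.
\begin{thm}\label{t3}
Let $0<\beta<\beta_0$ and $0<\eta<1/3$.
There are $c>0$ and a sequence of $\beta$-models with $n\to\infty$, each with a live state $x$, such that
\begin{align}
\epsilon_*(x)\le\eta,\qquad L_*^\gamma(x)\ge1-\eta\quad\text{whenever } 1-\gamma\ge e^{-n^c}.\label{t3eq}
\end{align}
In these models, the targets are the neighbors in a simple undirected graph, and the slips are uniform on the neighbors.
Every $\pi\in\Pi_{x,1-2\eta}$ satisfies $\JS(x;\pi)\ge\eta e^{n^c}$ and $\JM(x;\pi)\ge\eta e^{n^c}$.
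\end{thm}

The threshold has the following informal explanation.
Under a safest policy, the probability of success is a martingale.
If the best command gains $\Delta$, a slip therefore loses $\lambda\Delta$ on average.
The slip can be undone, so the next command gains at least what was lost.
In the extreme case, $k$ consecutive slips have probability $\rho^k$ and lose about $\lambda^k\Delta$.
Their contribution to the variance is about $(\rho\lambda^2)^k\Delta^2$.
If $\rho\lambda^2<1$, short runs of slips dominate, and the robot can wander for a long time at almost no risk.
If $\rho\lambda^2>1$, long runs dominate, and wandering carries a risk of its own.

\section{Motion Planning on a Grid\label{sec4}}
\subsection{Problem Settings\label{sec4-1}}
A robot moves on $\mathbb Z^d$.
Finitely many cells are free, and every other cell is a goal or an obstacle.
Goals are terminal states.
Obstacles, and free cells with no route to a goal, are dead-ends.
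The robot commands one of the $2d$ adjacent cells, and a slip leads to a uniformly chosen adjacent cell.
We keep only the live cells and their neighbors, and call the resulting $\beta$-model a \emph{grid model}.

\subsection{Result and Remarks\label{sec4-2}}
Theorem~\ref{t4} shows that the behavior in Theorem~\ref{t3} cannot occur on a grid, however weak the control is.
\begin{thm}\label{t4}
For every $d\ge1$ and $\beta\in(0,1)$, some $\alpha>0$ is attainable for the class of all grid models with these parameters.
\end{thm}
The exponent and the constant do not depend on the obstacles.
The proof compares the optimal value with its translates, which is not possible on a general graph.
The robot in the experiment of \cite{Otsubo2024} has a heading angle and cannot reverse, so Theorem~\ref{t4} does not cover that particular model.

\section{Conclusion\label{sec5}}
First, we showed that for $\beta>\beta_0$ a small slack in the failure probability allows a polynomial travel time and a polynomial value of $1/(1-\gamma)$.
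Second, we determined the best exponent of the slack.
Third, we showed that no such bound exists for $\beta\le\beta_0$, and that even a constant slack fails for $\beta<\beta_0$.
Finally, we proved a polynomial bound on grids for every $\beta$.
We have not determined the best power of $n$, the best exponent on grids, or the effect of a constant slack at $\beta=\beta_0$.

\appendix
\section{Proof of Theorem~\ref{t1}}\label{secA}
We write $a_+=\max\{a,0\}$.
For a fixed proper stationary policy, $\mu_x(z)$ is the expected number of visits to a live state $z$ from $x_0=x$.
The drift of a function $\Phi$ at a live state $z$ is $\D\Phi(z)=E\{\Phi(x_1)|x_0=z\}-\Phi(z)$.
Then,
\begin{align}
\sum_{z\text{ live}}\mu_x(z)\,\D\Phi(z)=E_x\{\Phi(x_T)\}-\Phi(x).\label{dynkin}
\end{align}

\subsection{Reduction to the Number of Returns\label{secA-1}}
This subsection is valid for every $\beta$.
For $\theta>0$, we define
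\begin{align*}
F_\theta(x)=\min_\pi\bigl\{\epsilon(x;\pi)+\theta E_x^\pi\{T\}\bigr\},
\end{align*}
with $F_\theta=0$ at terminal states and $F_\theta=1$ at dead-ends.
This is an SSP in which a proper policy exists and every improper policy has infinite cost from some state.
By \cite{BT1991}, $F_\theta$ satisfies the Bellman equation, and a deterministic stationary policy $\pi_\theta$ that attains its minimum is proper and optimal.
The slip distribution does not depend on the command, so $\pi_\theta$ commands a target with the least value of $F_\theta$.
In Appendixes~\ref{secA} and \ref{secC}, $\mu$ and $\D$ refer to $\pi_\theta$.

\begin{lem}\label{l1}
Let $s=1-\alpha\in(0,1)$ and $C\ge1$.
Suppose that
\begin{align}
\mu_y(y)\le C\,(F_\theta(y)/\theta)^s\label{returns}
\end{align}
for every $\theta>0$ and every live state $y$.
Then (A) and (B) hold.
\end{lem}
\begin{proof}
The process $F_\theta(x_t)$ is a non-negative supermartingale.
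Hence the probability of visiting $y$ from $x$ is at most $\min\{1,F_\theta(x)/F_\theta(y)\}\le(F_\theta(x)/F_\theta(y))^s$.
Multiplying by (\ref{returns}) and summing over $y$,
\begin{align}
E_x^{\pi_\theta}\{T\}\le Cn\,(F_\theta(x)/\theta)^s.\label{time}
\end{align}
The function $\theta\mapsto F_\theta(x)$ is a minimum of finitely many affine functions.
Except at finitely many points, its derivative is $E_x^{\pi_\theta}\{T\}$.
It tends to $\epsilon_*(x)$ as $\theta\downarrow0$, because one can follow a safest policy for an arbitrarily large number of steps and a proper policy afterwards.
By (\ref{time}), the derivative of $F_\theta(x)^\alpha$ is at most $Cn\alpha\theta^{\alpha-1}$.
Therefore,
\begin{align}
F_\theta(x)^\alpha\le\epsilon_*(x)^\alpha+Cn\theta^\alpha.\label{holder}
\end{align}
By (\ref{Lbound}), $L_d^\gamma(x;\pi_\theta)\le F_\theta(x)$ whenever $1-\gamma\le\theta$.
This proves (A).

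For (B), take $\theta=\epsilon(\alpha\delta/(Cn))^{1/\alpha}$.
The right side of (\ref{holder}) is $\epsilon^\alpha((1-\delta)^\alpha+\alpha\delta)\le\epsilon^\alpha$.
Thus $F_\theta(x)\le\epsilon$, and $\pi_\theta$ satisfies both constraints.
The time bound follows from (\ref{time}).
\end{proof}

To prove (\ref{returns}), we fix $\theta$ and $y$, and put
\begin{align*}
f=F_\theta(y),\qquad v(x)=f-F_\theta(x),\qquad
M(x)=\begin{cases}\max_{u\in\mathcal C(x)}v(u)&(x\text{ live})\\ f&(\text{otherwise}).\end{cases}
\end{align*}
Then $v(y)=0$, $v\le f$ and $M\le f$.
Let $x$ be live, and let $z$ be a possible successor of $x$ under $\pi_\theta$.
We claim that
\begin{align}
\D v(x)=\theta,\qquad M(x)\ge v(x)+\theta,\qquad v(z)\le M(x),\qquad M(z)\ge\max\{v(z),v(x)\}.\label{facts}
\end{align}
The first relation is the Bellman equation.
By Assumption~\ref{a1}, $z$ is $x$ or a target of $x$, so $v(z)\le\max\{v(x),M(x)\}$.
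Together with $\D v(x)=\theta>0$, this gives the second and third relations.
In particular, $M\ge v$ at all states.
The inequality $M(z)\ge v(x)$ is now clear if $z=x$, if $z$ is the commanded target, or if $z$ is not live.
In the remaining case it follows from $x\in\mathcal C(z)$.

\subsection{A Convex Function\label{secA-2}}
We now assume $\beta>\beta_0$ and $s=1-\alpha\in(s^*,1)$, so that $Q(s)>0$.
\begin{lem}\label{l2}
There is a positive, convex and non-increasing function $\psi$ on $[0,\infty)$, constant on $[1,\infty)$, such that $\psi(0)=1$, $\psi(d)\ge1-sd$, $\psi(1)\le\beta-\rho Q(s)$, and
\begin{align}
\psi(d)\le\beta+\rho(1-d)^s\,\psi\Bigl(\frac{\lambda d}{1-d}\Bigr)\qquad(0\le d<1).\label{psiineq}
\end{align}
\end{lem}
\begin{proof}
Put $t_i=1-\lambda^{-i}$ for $i\ge0$, and
\begin{align*}
V_i=1-s\lambda^{-i}+\beta\sum_{k=1}^\infty\rho^{-k}e_s(\lambda^{-i-1-k})\qquad(i\ge-1).
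\end{align*}
Using $\beta/\lambda+\rho\lambda=1$ and $t_i^s=1-s\lambda^{-i}-e_s(\lambda^{-i})$, we obtain
\begin{align*}
V_{-1}=-Q(s),\qquad V_i=\beta t_{i+1}^s+\rho V_{i-1}\quad(i\ge0).
\end{align*}
For $i\ge0$, put $d_i=1-t_i/t_{i+1}$ and $\psi_i=V_i/t_{i+1}^s$.
Then $d_0=1$, the sequence $d_i$ decreases to 0, and
\begin{align}
\psi_0\le\beta-\rho Q(s),\qquad \frac{\lambda d_{i+1}}{1-d_{i+1}}=d_i,\qquad \psi_{i+1}=\beta+\rho(1-d_{i+1})^s\psi_i.\label{nodes}
\end{align}
The function $m\mapsto(1-s)m^s+st_im^{s-1}$ increases for $m>t_i$.
Comparing $m=1$ with $m=t_{i+1}$,
\begin{align*}
V_i\ge1-s+st_i\ge t_{i+1}^s(1-sd_i).
\end{align*}
Hence $\psi_i\ge1-sd_i$.

Let $\psi$ be the greatest convex non-increasing function with $\psi(0)\le1$ and $\psi(d_i)\le\psi_i$ for all $i$.
The function $\max\{1-sd,1-s\}$ meets these conditions, so it is a lower bound for $\psi$.
There is no condition beyond $d_0=1$, so $\psi$ is constant on $[1,\infty)$.
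Only (\ref{psiineq}) remains to be shown.

Let $Z$ consist of 0 and those $d_i$ with $\psi(d_i)=\psi_i$.
As a convex envelope, $\psi$ has the form $\psi(t)=a-bt$, with $a,b\ge0$, on each component of $(0,\infty)\setminus Z$.
Consider the interval of those $d$ for which $\lambda d/(1-d)$ lies in this component.
On this interval, the right side of (\ref{psiineq}) is
\begin{align*}
\beta+\rho(a+b\lambda)(1-d)^s-\rho b\lambda(1-d)^{s-1},
\end{align*}
which is concave in $d$.
The left side is convex, so it suffices to check the endpoints.
An endpoint is $0$, or $1$, or $d_{i+1}$ with $d_i\in Z$.
At these points the right side has the value or limit $1$, $\beta$ or $\psi_{i+1}$, respectively, by (\ref{nodes}).
Each is at least the corresponding value of $\psi$.
\end{proof}

\subsection{A Submartingale\label{secA-3}}
For $v\le M$, we define
\begin{align*}
\Phi(v,M)=\begin{cases}M^s\psi(1-v/M)&(M>0)\\0&(M\le0),\end{cases}
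\end{align*}
and we write $\Phi(x)=\Phi(v(x),M(x))$.
Then $0\le\Phi(x)\le f^s$.
The function $\Phi(v,M)$ is non-decreasing in $M$.
This is clear for $v\le0$.
For $v>0$, put $d=1-v/M$.
Lemma~\ref{l2} gives $\psi'\ge-s$, so almost everywhere
\begin{align*}
\frac{\partial\Phi}{\partial M}=M^{s-1}\{s\psi(d)+(1-d)\psi'(d)\}\ge M^{s-1}\{s(1-sd)-s(1-d)\}\ge0 .
\end{align*}

\begin{lem}\label{l3}
$\D\Phi(x)\ge0$ for every live state $x$, and $\D\Phi(y)\ge\rho Q(s)\theta^s$.
\end{lem}
\begin{proof}
If $M(x)\le0$, then $\Phi(x)=0$ and there is nothing to prove.
Suppose that $v(x)\le0<M(x)$.
Then $\Phi(x)=\psi(1)M(x)^s$, and the commanded target $u$ has $\Phi(u)\ge\Phi(v(u),v(u))=M(x)^s$.
Therefore,
\begin{align*}
\D\Phi(x)\ge(\beta-\psi(1))M(x)^s\ge\rho Q(s)M(x)^s .
\end{align*}
This includes $x=y$, where $M(y)\ge\theta$.

Suppose that $v(x)>0$.
By homogeneity we may rescale so that $v(x)=1$ and $M(x)=1+t$.
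Let $Y=v(x_1)-1$.
From (\ref{facts}), $Y\le t$, $\Pr(Y=t)\ge\beta$ and $E\{Y\}\ge0$.
The last relation in (\ref{facts}) and the monotonicity of $\Phi$ give $\Phi(x_1)\ge k(Y)$, where
\begin{align*}
k(Y)=\psi(-Y)\quad(Y\le0),\qquad k(Y)=(1+Y)^s\quad(Y\ge0).
\end{align*}
Let $\ell$ be an affine function that supports the convex function $k|_{(-\infty,0]}$ at $-\lambda t$.
Then $\ell$ is non-decreasing and $\ell(0)\le1$.
We apply (\ref{psiineq}) with $d=t/(1+t)$ and use $\beta t=\rho\lambda t$.
This gives
\begin{align}
1\le\Phi(x)\le\beta k(t)+\rho k(-\lambda t)=\ell(0)+\beta\{k(t)-\ell(t)\}.\label{support}
\end{align}
Hence $k(t)\ge\ell(t)$.
Since $k$ is concave on $[0,t]$, we have $k\ge\ell$ on all of $(-\infty,t]$.
Therefore,
\begin{align*}
E\{\Phi(x_1)\}\ge E\{k(Y)\}\ge\ell(E\{Y\})+\beta\{k(t)-\ell(t)\}\ge\Phi(x),
\end{align*}
where the last step uses (\ref{support}).
\end{proof}
From Lemma~\ref{l3} and (\ref{dynkin}), $\mu_y(y)\,\rho Q(s)\theta^s\le f^s$.
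This is (\ref{returns}) with $C=1/(\rho Q(s))$, and $C\ge1$ because $\rho Q(s)\le\rho(\lambda-1)<1$.
Theorem~\ref{t1} follows from Lemma~\ref{l1}.

\section{Proofs of Theorems~\ref{t2} and \ref{t3}}\label{secB}
In both theorems, the statement on $\JS$ and $\JM$ follows from the displayed inequalities by (\ref{sandwich}) and (\ref{Lbound}).
We prove (\ref{t2eq}) and (\ref{t3eq}) by assigning a height $H$ to each state.
\begin{lem}\label{l4}
Let $\Lambda>0$, and let $H:\mathcal X\to[-\Lambda,1]$ equal $1$ at terminal states and $-\Lambda$ at dead-ends.
Suppose that every live state has a strictly higher target, and let $\pi_H$ be a deterministic stationary policy that commands a highest target.
Suppose that, under $\pi_H$, $\D H=0$ outside a set $\mathcal B$ of live states, and that $H\ge0$ and $0\le\D H\le\bar D$ on $\mathcal B$.
Then, for every live $x$ and $1-\gamma\ge\bar D/\Lambda$,
\begin{align*}
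L_*^\gamma(x)\ge\frac{1-H(x)}{1+\Lambda}
=\epsilon(x;\pi_H)+\frac{1}{1+\Lambda}\sum_{z\in\mathcal B}\mu_x(z)\,\D H(z).
\end{align*}
\end{lem}
\begin{proof}
A sequence of executed commands ends at a terminal state, so $\pi_H$ is proper.
The equality is (\ref{dynkin}).
No command gives $H$ a larger drift than $\pi_H$ does, and $\gamma\,\D H\le(1-\gamma)(H+\Lambda)$ at every live state.
Hence $\gamma^t(H(x_t)+\Lambda)$ is a non-negative supermartingale under every policy.
It follows that $(1+\Lambda)E_x^\pi\{\gamma^T\mathbf 1_S\}\le H(x)+\Lambda$.
\end{proof}

Both constructions are undirected graphs, and the targets of a state are its neighbors.
They have one dead-end and a path of \emph{hubs} $0,1,\dots,J$ with heights
\begin{align*}
h_j=r^{j-J},\qquad r=1+\xi .
\end{align*}
Hub $J$ is terminal.
From each hub $j$ with $j_0\le j<J$ hangs a path of \emph{rungs} $(j,1),\dots,(j,I+1)$, which we call a ladder.
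Rung $(j,k)$ has height $h_j(1-q_k)$, where $0=q_0<q_1<\dots<q_{I+1}$.
We also call hub $j$ rung $(j,0)$.
Additional edges, called \emph{exits}, lead from rungs up to the path of hubs.
The parameters are chosen separately in the two proofs.

\subsection{Proof of Theorem~\ref{t2}\label{secB-1}}
\paragraph{Parameters.}
Put $s=1-\alpha$.
Then $Q(s)<0$, where $Q(s)=-\infty$ if $\beta=\beta_0$.
We define
\begin{align*}
q_k=\frac{\lambda^k-1}{\lambda^I-1},\qquad R=\sum_{k=1}^I\beta\rho^{k-1}(1-q_{k-1})^s .
\end{align*}
Iterating $q_k=\beta q_{k-1}+\rho q_{k+1}$ gives $q_1=\sum_{k=1}^I\beta\rho^{k-1}q_{k-1}+\rho^Iq_{I+1}$.
Therefore,
\begin{align*}
\rho^{-I}(R-1+sq_1)=sq_{I+1}-1-\beta\sum_{i=1}^I\rho^{-i}e_s(q_{I-i}).
\end{align*}
As $I\to\infty$, we have $q_{I-i}\to\lambda^{-i}$ for each fixed $i\ge-1$.
By Fatou's lemma, the upper limit of the right side is at most $Q(s)$.
We can thus fix $I\ge2$, and then $\xi\in(0,q_1/\lambda]$, such that
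\begin{align}
R+(I+2)\xi\le1-sq_1.\label{Rbound}
\end{align}
Let $j_0$ be the least integer with $r^{j_0}(1-q_{I-1})\ge1$, and let $\Lambda=(1+\lambda)q_{I+1}$.
Only $J$ tends to infinity, so $n=\Theta(J)$.

\paragraph{Model.}
We add a state $b$ of height 0, adjacent to hub 0.
For $1\le k\le I$, the exit of $(j,k)$ leads to the lowest hub of height at least $h_j(1-q_{k-1})$.
By the choice of $j_0$, the height of this hub is at most $rh_j(1-q_{k-1})$.
The exit of $(j,I+1)$ leads to $b$, which has the same height as $(j,I)$.
Every rung with $k\ge1$ is also adjacent to the dead-end.
The policy $\pi_H$ commands the next hub at $b$ and at the hubs, and it commands the exit at the rungs.
These are highest targets.

Let $\mathcal B$ consist of $b$ and the hubs $j<j_0$.
The slips are as follows.
\begin{itemize}
\item In $\mathcal B$, a slip stays in place. Then $\beta\xi h_0\le\D H\le h_{j_0}$.
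\item At a hub $j\ge j_0$, a slip leads to $(j,1)$ with probability $\lambda\xi/q_1$ and stays in place otherwise. Then $\D H=0$.
\item At $(j,k)$, a slip leads to the dead-end with a probability $p_{j,k}$.
Otherwise it leads to $(j,k+1)$ if $k\le I$, and it stays in place if $k=I+1$.
\end{itemize}
With $p_{j,k}=0$, the drift at $(j,k)$ would lie in $[0,\beta\xi h_j]$ for $k\le I$, and in $[0,\beta q_{I+1}h_j]$ for $k=I+1$.
Every rung is at least $\lambda q_{I+1}$ above the dead-end, so $p_{j,k}$ lowers the drift by at least $\beta q_{I+1}p_{j,k}$.
Since $\xi<1<q_{I+1}$, we can choose $p_{j,k}\in[0,h_j]$ such that $\D H(j,k)=0$.

\paragraph{Time spent in $\mathcal B$.}
Let $U=h_j^s$ at hub $j$, $U=0$ at $b$, and $U=\xi$ at the dead-end.
Start $\pi_H$ at $(j,1)$.
It leaves the ladder by the exit of rung $k\le I$ with probability at most $\beta\rho^{k-1}$.
It ends in the dead-end with probability at most $(I+1)h_j$; for the last rung we use $\rho<\beta$.
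By (\ref{Rbound}), the expected value of $U$ on leaving the ladder is at most
\begin{align*}
h_j^s\{rR+(I+1)\xi\}\le h_j^s(1-sq_1).
\end{align*}
From a hub $j\ge j_0$, the process enters the ladder with probability $\beta\xi/q_1$.
It moves to hub $j+1$ with probability $\beta$, and $h_{j+1}^s\le h_j^s(1+s\xi)$.
The two bounds on the change of $U$ cancel.
Hence $U$, observed outside the ladders, is a supermartingale until $\mathcal B$ is reached.

From hub $j_0$, the episode therefore ends before reaching $\mathcal B$ with probability at most $h_{j_0}^s/\xi$.
The policy $\pi_H$ leaves $\mathcal B$ only through hub $j_0$.
Thus $\sum_{z\in\mathcal B}\mu_b(z)\ge\xi h_{j_0}^{-s}$.
Take $\theta=h_{j_0}=e^{-\Theta(n)}$.
Since $\Lambda\ge1$, Lemma~\ref{l4} gives
\begin{align*}
L_*^{1-\theta}(b)-\epsilon_*(b)\ge\frac{\beta\xi^2r^{-j_0}}{1+\Lambda}\,\theta^{1-s}.
\end{align*}
This proves (\ref{t2eq}).

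\subsection{Proof of Theorem~\ref{t3}\label{secB-2}}
We first construct a weighted graph with loops, in which a slip chooses an incident edge with probability proportional to its weight.
A state with a loop counts as its own neighbor.
We remove the weights and the loops at the end.

\paragraph{Parameters.}
Since $\lambda<(1+\sqrt5)/2$, we can choose $\nu_1$, $\nu$ and $\sigma$ with
\begin{align*}
\max\{1,\lambda\}<\nu_1<\nu,\qquad \nu^2<\sigma^{-1}<1+\nu_1 .
\end{align*}
Put $\kappa=3\lambda+2$ and $\Lambda=\eta/6$.
We fix $A$ so large that
\begin{align}
\nu_1A-2\ge\lambda(A+3),\qquad \sigma^{-1}+A^{-1}\le1+\nu_1,\qquad A\ge2/\sigma.\label{Achoice}
\end{align}
This time $I$ tends to infinity.
For a small constant $c_1>0$, let
\begin{align*}
\xi=c_1\nu^{-I},\qquad j_0=\lceil1/\xi\rceil,\qquad J=\lfloor\beta\Lambda^2\xi\sigma^{-I}/4\rfloor .
\end{align*}
Then $r^{j_0}\ge2$ and $\xi J=\Theta((\sigma\nu^2)^{-I})$.
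Since $\sigma\nu^2<1$,
\begin{align}
J=e^{O(I)},\qquad \log(1/h_{j_0})=e^{\Omega(I)}.\label{sizes}
\end{align}
For $0\le k\le I+1$, let $1-q_k$ be the least integer power of $r$ that is at least $1-(\nu^k-1)/(2\kappa\nu^{I+1})$.
Put $\Delta_k=q_k-q_{k-1}$.
Before rounding, consecutive differences have ratio $\nu$ and are at least a constant times $\nu^{-I}$.
Rounding changes each $q_k$ by at most $\xi$.
Hence we can choose $c_1$, independently of $I$, so that
\begin{align}
\Delta_1\ge(2\lambda+1)\xi,\qquad \Delta_{k+1}\ge\nu_1\Delta_k,\qquad q_{I+1}\le1/(2\kappa).\label{gaps}
\end{align}

\paragraph{Weighted graph.}
For $1\le k\le I$, the exit of $(j,k)$ leads to the hub of height exactly $h_j(1-q_{k-1})$.
This hub exists because $r^{j_0}\ge2$.
Each hub receives at most $I$ exits, and they come from lower states of positive height.
Rung $(j,I+1)$ has no exit.
It is joined to the dead-end by a descending path, which we call a tail.
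The successive drops along the tail are $\kappa^i\Delta_{I+1}h_j$ for $i=1,2,\dots$.
We take as many drops as possible without going below $-\Lambda$, and enlarge the last one so that it ends at $-\Lambda$.
By (\ref{gaps}), there is at least one drop.
Each drop is between $\kappa$ and $\kappa+\kappa^2$ times the preceding one.
A tail has $O(J)$ states.

Exits and edges between hubs have weight 1.
The edge between rungs $k-1$ and $k$ has weight $w_k=A^{I+k}$, and tail edges have weight $w_{I+1}$.
The policy $\pi_H$ commands the next hub at a hub, the exit at a rung $k\le I$, and the upper neighbor elsewhere.
These are highest targets.

Let $\mathcal B$ consist of the hubs $j<j_0$, and give each of them a loop of weight $w_1$.
Since $A>2\nu$, for large $I$ these hubs satisfy
\begin{align*}
0\le h_j\{\beta\xi-(I+1)/w_1\}\le\D H(j)\le h_{j_0}.
\end{align*}
Consider any other live state $x$.
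Let $G$ be the height of its highest neighbor minus $H(x)$.
Let $W$ be the total weight of its edges so far, and let $\Sigma=\sum_zw(x,z)(H(x)-H(z))$.
We give $x$ a loop of weight $\Sigma/(\lambda G)-W$, which makes $\D H(x)=0$.
This weight is at least 1, because $\Sigma/G\ge\lambda(W+1)$ in each case:
\begin{itemize}
\item At a hub, $\Sigma/G\ge w_1\Delta_1/\xi-1\ge2\lambda w_1$ and $W+1\le w_1+I+3\le2w_1$.
\item At a rung $1\le k\le I$, $\Sigma/G\ge w_k(\nu_1A-2)$ and $W+1\le w_k(A+3)$.
\item At rung $I+1$ and in a tail, $\Sigma/G\ge(\kappa-1)w_{I+1}$ and $W+1\le3w_{I+1}$.
\end{itemize}
In the first two cases $\Sigma/G\le W/\xi$, and in the last case $\Sigma/G\le(\kappa+\kappa^2)W$.
Thus all weights and the number of states are $e^{O(I)}$.

Let the initial state $x$ be hub 0.
For large $I$ we have $h_0\le\Lambda$, and Lemma~\ref{l4} gives
\begin{align}
1-L_*^\gamma(x)\le2\Lambda\qquad\text{whenever }1-\gamma\ge h_{j_0}/\Lambda.\label{slow}
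\end{align}

\paragraph{Failure probability of $\pi_H$.}
Since $\D H\ge0$, the process $(H(x_t)-h_j)_+$ is a submartingale with values in $[0,1]$.
Its drift at hub $j$ is at least $\beta\xi h_j$.
By (\ref{dynkin}),
\begin{align}
\mu_x(j)\le1/(\beta\xi h_j).\label{hubvisits}
\end{align}

Next, consider a move out of a rung $1\le k\le I$.
Only two heights can be reached, and the drift is 0.
Hence the move goes to rung $k+1$ with probability $\Delta_k/(\Delta_k+\Delta_{k+1})\le1/(1+\nu_1)$.
For $k\ge2$, it goes to rung $k-1$ with $1/A$ times this probability.
All other moves go to a hub.
By (\ref{Achoice}), the function that equals $\sigma^{-k}$ at rung $k\ge1$ and 0 at the hubs has non-positive drift at these rungs.
Therefore, from rung 1, rung $I+1$ is reached before a hub with probability at most $\sigma^I$.

A hub can also enter a ladder by slipping backwards along an exit.
The total weight at a live hub is at least $w_1$, so this has probability at most $I/w_1\le\sigma^I$.
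In total, from hub $j$, some rung $(j',I+1)$ is reached before the next visit to a hub with probability at most $2\sigma^I$.
In this event $h_{j'}\le2h_j$.
From $(j',I+1)$ until a hub or the dead-end is reached, $H$ is a martingale that starts positive and stays at most $h_{j'}$.
It ends at $-\Lambda$ with probability at most $2h_j/\Lambda$.
Combining these bounds with (\ref{hubvisits}),
\begin{align}
\epsilon(x;\pi_H)\le\sum_{j=0}^{J-1}\frac{1}{\beta\xi h_j}\cdot2\sigma^I\cdot\frac{2h_j}{\Lambda}=\frac{4J\sigma^I}{\beta\xi\Lambda}\le\Lambda.\label{safe}
\end{align}

\paragraph{Simple graph.}
We use the following formula for a finite absorbing Markov chain with $m$ transient states (\cite{FW1998}, Chapter~6, Lemma~3.3).
Each absorption probability is a ratio of two polynomials in the transition probabilities, both homogeneous of degree $m$ with non-negative coefficients.
Hence, if each transition probability is multiplied by a factor in $[1/a,a]$, an absorption probability is multiplied by at most $a^{2m}$.

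Let $m$ be the number of live states of our weighted graph.
We merge parallel edges, multiply all weights by $2m$, and round them up to integers.
The formula applies with $a=1+1/(2m)$, and $a^{2m}<3$.
For a stationary policy, $1-L_d^\gamma$ is the probability of absorption at the terminal state when the chain is killed with probability $1-\gamma$ at each step.
The discounted minimum $L_*^\gamma$ is attained by a stationary policy.
Therefore, after rounding, (\ref{slow}) and (\ref{safe}) hold with right side $6\Lambda=\eta$.

Finally, let $K$ be the least even integer larger than all weights.
We replace each state by $K$ copies.
An edge of weight $w$ becomes a $w$-regular bipartite graph between the two sets of copies.
A loop of weight $w$ becomes a $w$-regular graph on the copies of its state.
The resulting graph is simple.
Its uniform slips and its commands project onto those of the weighted graph.
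Thus the discounted Bellman equation is solved by the same values, and $\pi_H$ lifts to a policy with the same failure probability.
The number of states is still $e^{O(I)}$.
By (\ref{sizes}), $h_{j_0}/\Lambda\le e^{-n^c}$ for some $c>0$ and all large $I$.
This proves (\ref{t3eq}).

\section{Proof of Theorem~\ref{t4}}\label{secC}
We use the notation of Appendix~\ref{secA-1}, and prove (\ref{returns}) for $s=1-\alpha$ close to 1.
We write $\mu=\mu_y$, $\Delta=M-v$ and $p_0=\rho/(2d)$.
The letter $e$ runs over the $2d$ unit vectors.
The constants $C_1,C_2,\dots$ depend only on $\beta$ and $d$, and not on $s\in[1/2,1)$.
From a live cell $x$, every neighbor has probability at least $p_0$.
Hence (\ref{facts}) gives
\begin{align}
\theta\le\Delta(x),\qquad |v(x+e)-v(x)|\le\Delta(x)/p_0.\label{lip}
\end{align}
We define $G_e(x)=(v(x)-v(x+e))_+$ and $V(x)=\sum_eG_e(x)^2$, so that $V\le2d\Delta^2/p_0^2$.
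Lemma~\ref{l5} is a discrete form of Bernstein's classical method for gradient estimates.

\begin{lem}\label{l5}
If $x$ and all its neighbors are live, then $\D V(x)\ge(\beta\Delta(x)-\theta)^2$.
\end{lem}
\begin{proof}
The direction commanded at $x$ is also available at $x+e$.
Hence the Bellman equation gives $E_x\{v(x_1+e)\}\le v(x+e)+\theta$, while $E_x\{v(x_1)\}=v(x)+\theta$.
Subtracting and taking positive parts, $\D G_e(x)\ge0$.
Therefore,
\begin{align*}
\D V(x)\ge\sum_eE_x\{(G_e(x_1)-G_e(x))^2\}\ge p_0\sum_e(G_e(x)-G_e(x-e))^2 .
\end{align*}
The Bellman equation at $x$ can also be written as
\begin{align*}
\beta\Delta(x)-\theta=p_0\sum_e(v(x)-v(x+e))=p_0\sum_e(G_e(x)-G_e(x-e)).
\end{align*}
The lemma follows from the Cauchy--Schwarz inequality and $2dp_0\le1$.
\end{proof}

Put $K=4/\beta^2$ and $c_0=\beta^2p_0^2/(32d)$.
A live cell with $M>0$ is \emph{steep} if $Kv\le M$, and \emph{mild} otherwise.
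A cell is \emph{calm} if it and all its neighbors are live and satisfy $\Delta\le c_0v$.
Calm cells are mild, and mild cells have $v>0$.
Let $\mathcal R$ be the set of live cells that have $v>0$ and are not calm.
We define
\begin{align*}
\Gamma=f^s+\sum_{x\text{ steep}}\mu(x)M(x)^s+\theta\sum_{x\text{ mild}}\mu(x)v(x)^{s-1}.
\end{align*}
The cell $y$ is steep, so $\mu(y)\theta^s\le\Gamma$.
It suffices to show that $\Gamma=O(f^s)$.

\begin{lem}\label{l6}
$\sum_{x\in\mathcal R}\mu(x)v(x)^s\le C_1\Gamma$.
\end{lem}
\begin{proof}
Consider the lattice without absorbing cells, and a cell $z'$.
The homing policy for $z'$ commands a step that reduces a largest absolute coordinate of $x-z'$, and an arbitrary step at $z'$.
Under this policy, the drift of $\|x-z'\|_2^2$ is $1-2\beta\|x-z'\|_\infty$, which is at most $-1$ outside a finite set.
The chain is irreducible, so it is recurrent by the criterion of \cite{Foster1953}.
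We fix $\ell=\ell(\beta,d)$ such that, from any neighbor of $z'$, it visits $z'$ within $\ell$ steps with probability at least $1/(1+c_0/2)$.

For $x\in\mathcal R$, let $B(x)$ be the set of cells within lattice distance $\ell+1$ of $x$.
There are three cases.

Suppose that $B(x)$ contains a cell that is not live.
From $x$, the episode ends within $\ell+1$ steps with probability at least $p_0^{\ell+1}$.
The sum of $\mu(x)$ over all such cells is therefore at most $(\ell+1)p_0^{-\ell-1}$.
Since $v\le f$, they contribute $O(f^s)$.

Suppose that all cells of $B(x)$ are live and one is steep.
Let $x=z_0,z_1,\dots,z_k=z$ be a shortest path to a steep cell.
By (\ref{facts}) and induction, $M(z_{i+1})\ge v(z_i)>M(z_i)/K>0$ for $i<k$.
Hence $M(z)\ge K^{-\ell-1}v(x)$.
Also, $\mu(z)\ge p_0^{\ell+1}\mu(x)$.
Each $z$ is used by a bounded number of cells $x$, so these cells contribute $O(\Gamma)$.

Suppose that all cells of $B(x)$ are live and none is steep.
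The same induction shows that they are all mild, so $v>0$ on $B(x)$.
Since $x$ is not calm, some cell $z$ within distance 1 of $x$ has a neighbor $z'$ with $v(z')>(1+c_0)v(z)$.
We run the homing policy for $z'$ from $z$, and stop at $z'$ or after $\ell$ steps.
The process stays in $B(x)$, and $v(x_t)-\theta t$ is a supermartingale by the Bellman equation.
Therefore,
\begin{align*}
v(z)+\ell\theta\ge\frac{1+c_0}{1+c_0/2}\,v(z).
\end{align*}
It follows that $v(x)\le M(z)\le Kv(z)=O(\theta)$.
Thus $v(x)^s=O(\theta v(x)^{s-1})$, and these cells contribute $O(\Gamma)$.
\end{proof}

\begin{lem}\label{l7}
$\sum_{x\text{ mild}}\mu(x)\Delta(x)^2v(x)^{s-2}\le C_2\Gamma$.
\end{lem}
\begin{proof}
Let $\Psi=Vv^{s-2}$ at live cells with $\Delta\le c_0v$, and $\Psi=0$ elsewhere.
By the choice of $c_0$, $0\le\Psi\le v_+^s$.
At a calm cell $x$, we have $v(x_1)^{s-2}\ge(1-2c_0)v(x)^{s-2}$.
Lemma~\ref{l5} then gives
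\begin{align*}
\D\Psi\ge v^{s-2}\Bigl\{\frac12(\beta\Delta-\theta)^2-2c_0V\Bigr\}\ge\frac{\beta^2}{8}\Delta^2v^{s-2}-\theta v^{s-1}.
\end{align*}
Here we used $(\beta\Delta-\theta)^2\ge\beta^2\Delta^2/2-\theta^2$, $2c_0V\le\beta^2\Delta^2/8$ and $\theta\le v$.
At every other live cell, $\D\Psi\ge-v_+^s$.
By (\ref{dynkin}), $\sum_x\mu(x)\D\Psi(x)\le0$.
Lemma~\ref{l6} now bounds the sum over the calm cells.
The other mild cells belong to $\mathcal R$ and satisfy $\Delta\le Kv$, so Lemma~\ref{l6} bounds their sum as well.
\end{proof}

Finally, we apply (\ref{dynkin}) to $\phi=v_+^s$, which takes values in $[0,f^s]$.
At a steep cell, $\D\phi\ge(\beta-K^{-s})M^s\ge\beta M^s/2$.
For every real $t$,
\begin{align*}
(1+t)_+^s\ge(1+t)(1-\alpha t)=1+st-\alpha t^2 .
\end{align*}
Indeed, $(1+t)^{-\alpha}\ge1-\alpha t$ for $t>-1$, and the right side is non-positive for $t\le-1$.
By (\ref{lip}), a mild cell therefore satisfies
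\begin{align*}
\D\phi\ge s\theta v^{s-1}-\alpha p_0^{-2}\Delta^2v^{s-2}.
\end{align*}
At the remaining live cells, $\phi=0$ and $\D\phi\ge0$.
Summing with the weights $\mu(x)$ and using Lemma~\ref{l7},
\begin{align*}
\frac\beta2(\Gamma-f^s)\le f^s+\alpha p_0^{-2}C_2\Gamma .
\end{align*}
We choose $\alpha\in(0,1/2]$ with $\alpha p_0^{-2}C_2\le\beta/4$.
Since $\Gamma$ is finite, $\Gamma\le(2+4/\beta)f^s$.
This proves (\ref{returns}) with $C=2+4/\beta$, and Theorem~\ref{t4} follows from Lemma~\ref{l1}.

\end{document}
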